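# Optimal Guarantees for Graph Clustering with Exact Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleindessner et al. (2019) analyzed fair spectral clustering on a stochastic block model in which every planted cluster contains each demographic group in exactly its population share. In such a model, the fairness constraint is also information about the answer. We ask how much accuracy this information buys, and for which groups. For any number of groups of any sizes, and for clusters of any fixed proportions, we determine the optimal error exponent of every group. One polynomial-time algorithm attains all these exponents and returns an exactly fair clustering. For small groups, the exponent exceeds the Chernoff information that governs the ordinary block model, by a factor of up to two. We derive the sharp threshold for exact recovery, which for equal clusters and $h$ equal groups falls from $\ln n$ to $\ln n-\frac12\ln h$. We also determine how the gain disappears when the planted clustering is only nearly fair.

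## 1 Introduction

When a clustering is used to make decisions about people, its treatment of different demographic groups matters. Chierichetti et al. (2017) proposed to require that every cluster mirror the demographic composition of the data set. This requirement is usually studied as a cost: it shrinks the set of feasible clusterings, and one asks how much worse the best of them is.

Kleindessner et al. (2019) brought the requirement to graphs. They added it as a linear constraint to spectral clustering (SC) and introduced a stochastic block model (SBM) whose planted clustering satisfies it. For equal group sizes and equal cluster sizes, they proved that their algorithms misclassify a vanishing fraction of all vertices. Their output need not be exactly fair, and they left the price of exact fairness open.

Their model has a feature that this analysis does not use. Since the planted clustering is exactly fair, an exactly fair algorithm can never misplace just one member of a group. It has to misplace a second member to restore the proportions, and a small group may contain no plausible candidate. This suggests two questions: a) *How accurately can the members of each group be clustered?* and b) *Which groups gain from the fairness constraint, and by how much?*

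We answer both for a fixed number of clusters and diverging signal strength:

- We determine the optimal error exponent of every group (Theorem 1). For equal cluster sizes, suppose that the classical vertex-by-vertex rule errs on a group of size $m$ at rate $e^{-\mathcal C}$. Then the optimal rate is $\min\{e^{-\mathcal C},\,me^{-2\mathcal C}\}$, to first order in the exponent. For unequal cluster sizes a third regime appears.
- We give a polynomial-time algorithm that is optimal for all groups at once and always returns an exactly fair clustering. It reaches the sharp threshold for exact recovery. With polynomially many equal groups, this lies strictly below the threshold of Abbe and Sandon (2015) for the ordinary SBM (Theorem 2).
- We determine the optimal exponents when the planted clustering is a random perturbation of a fair one (Theorem 3). A group's gain is gone once one of its members is perturbed on average.

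**Notation** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. All limits are taken as $n\to\infty$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on the cluster proportions and on the constant $K$ in Assumption A. Every $o(1)$ term is uniform over the groups.

## 2 The Block Model and Its Classical Error Exponent

We first recall the model of Kleindessner et al. (2019). The vertex set $V=[n]$ consists of known groups $V_1,\dots,V_h$ of sizes $n_1,\dots,n_h$. Both $h\ge1$ and the sizes may depend arbitrarily on $n$. We fix $k\ge2$ and proportions $0<\pi_1\le\dots\le\pi_k$ that sum to one, and we assume that all $\pi_ln_s$ are integers. A labeling $\sigma:V\to[k]$ with clusters $C_l=\sigma^{-1}(l)$ is *fair* if
$$|V_s\cap C_l|=\pi_ln_s\qquad\text{for all } s\in[h],\ l\in[k].$$
The ground truth $\sigma$ is a uniformly random fair labeling.

For $i\neq j$, put $(\alpha_{ij},\beta_{ij})=(a,b)$ if $i$ and $j$ are in the same group, and $(\alpha_{ij},\beta_{ij})=(c,d)$ otherwise. Given $\sigma$, the edge indicators $W_{ij}$, $i<j$, are independent. The mean of $W_{ij}$ is $\alpha_{ij}$ if $\sigma_i=\sigma_j$ and $\beta_{ij}$ otherwise. An estimator sees $W$, the groups and the parameters, and returns $k$ clusters.

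We call $i\in C_l$ *correctly placed* if the returned cluster containing $i$ differs from $C_l$ in fewer than $\pi_1n/2$ vertices. Let $\mathrm{err}_s$ be the fraction of $V_s$ that is not correctly placed. This definition prevents an estimator from helping one group by making the names of the clusters ambiguous. It is compatible with the usual error count, which is minimized over permutations of the labels. If that count is below $\pi_1n/2$, both conventions mark the same vertices. Otherwise both mark at least $\pi_1n/2$ vertices.

The classical way to label a vertex uses the log-likelihood ratios
$$\ell_{ij}=W_{ij}\ln\frac{\alpha_{ij}}{\beta_{ij}}+(1-W_{ij})\ln\frac{1-\alpha_{ij}}{1-\beta_{ij}}.$$
One assigns $i$ to the cluster $l$ that maximizes $\sum_{j\in C_l\setminus\{i\}}\ell_{ij}$, with $C_l$ replaced by a preliminary estimate. The two smallest clusters are the hardest to tell apart. Define
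$$g_{\alpha\beta}(t)=-\ln\big(\alpha^{1-t}\beta^t+(1-\alpha)^{1-t}(1-\beta)^t\big),\qquad G_s(t)=n_sg_{ab}(t)+(n-n_s)g_{cd}(t),$$
$$\Delta_s(t)=\pi_1G_s(t)+\pi_2G_s(1-t),\qquad \mathcal C_s=\max_{t\in[0,1]}\Delta_s(t).\tag{1}$$
The function $\Delta_s$ is concave and vanishes at $0$ and $1$. Its maximum $\mathcal C_s$ is a Chernoff information. Even with the true clusters in place of the estimates, the classical rule errs on a fraction $e^{-(1+o(1))\mathcal C_s}$ of $V_s$ in expectation.

## 3 Adding Exact Fairness Constraints

We now label the members of a group jointly. Suppose that every $i\in V_s$ has a score $S_i(l)$ for every cluster $l$. For a labeling $\zeta$ of $V_s$, let
$$\mathrm{viol}(\zeta)=\sum_{l=1}^k\big(|\zeta^{-1}(l)|-\pi_ln_s\big)_+ .$$
Given a penalty $\theta\in[0,\infty]$, we solve
$$\max_{\zeta:V_s\to[k]}\ \sum_{i\in V_s}S_i(\zeta_i)-\theta\cdot\mathrm{viol}(\zeta).\tag{2}$$
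The main case is $\theta=\infty$, which means that we maximize over fair labelings. Finite penalties are needed only for Theorem 3.

Let $Z_i=\max_{l\ne\sigma_i}S_i(l)-S_i(\sigma_i)$. The classical rule errs whenever $Z_i>0$. We call $i$ *paired* if $Z_i\ge0$ and $Z_i+Z_j\ge0$ for some other $j\in V_s$. The next lemma charges the errors of the fair assignment to the paired vertices.

**Lemma 1 (Errors come in pairs).** *Let $\hat\sigma$ solve (2), and call $i\in V_s$ an error if $\hat\sigma_i\ne\sigma_i$.*

*(a) If $\sigma$ is fair on $V_s$, there are at most $k\cdot|\{i: i\text{ is paired}\}|+|\{i:Z_i\ge\theta\}|$ errors.*

*(b) If $\theta<\infty$ and $\sigma$ is arbitrary, every error has $Z_i\ge-\theta$, and there are at most $k\,\big(|\{i:Z_i\ge0\}|+\mathrm{viol}(\sigma)\big)$ errors.*

*Proof.* Let $r_l$ and $\hat r_l$ be the numbers of vertices of $V_s$ with label $l$ under $\sigma$ and $\hat\sigma$. For every error $i$, draw an arc $\sigma_i\to\hat\sigma_i$ on the node set $[k]$. Decompose the arcs into simple cycles and simple paths, so that $(r_l-\hat r_l)_+$ paths start at $l$ and $(\hat r_l-r_l)_+$ paths end at $l$. Each piece has at most $k$ arcs. To *undo* a piece is to give its vertices their labels under $\sigma$. This cannot increase the objective.

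(a) Undoing a cycle leaves the violation unchanged, and undoing a path lowers it by one. Hence the $Z_i$ sum to at least $0$ on a cycle and to at least $\theta$ on a path. If a piece has two or more arcs, its two largest $Z_i$ have a nonnegative sum, so it contains a paired vertex. A piece with one arc is a path, and its vertex has $Z_i\ge\theta$.

(b) Correcting one error raises the violation by at most one, which gives the first claim. Undoing a path that starts at $l$ can raise the violation only if $\hat r_l\ge\pi_ln_s$. There are at most $\sum_l(r_l-\pi_ln_s)_+=\mathrm{viol}(\sigma)$ such paths. Every other piece contains a vertex with $Z_i\ge0$. ∎

It remains to compute good scores. A preliminary clustering with $o(n)$ errors may be entirely wrong on a small group. That would waste the edges inside the group, which can be the most informative ones. Algorithm 1 therefore cleans the preliminary labels group by group. It uses the quantities
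$$I_{\rm in}=\frac{(a-b)^2}{a},\qquad I_{\rm out}=\frac{(c-d)^2}{c},\qquad N=nI_{\rm out},\qquad \delta=N^{-1/2}.$$

---

**Algorithm 1** Clustering with exact fairness constraints

**Input:** $W$; the groups; $\pi$; $a,b,c,d$; penalties $\theta_s$ (by default $\infty$)

**Output:** a labeling $\hat\sigma$ of $V$

1. Color each pair of vertices independently: red with probability $\delta$, blue with probability $\delta$, and white otherwise.
2. Let $Y_{ij}=\frac{W_{ij}-\beta_{ij}}{\delta(\alpha_{ij}-\beta_{ij})}$ for red pairs, $Y_{ij}=0$ for other pairs, and $Y_{ii}=1$. Let $\hat X$ maximize $\sum_{i,j}(Y_{ij}-\frac12)X_{ij}$ over positive semi-definite $X$ with unit diagonal and nonnegative entries.
3. Apply a deterministic constant-factor $k$-means algorithm to the rows of $\hat X$. Number the clusters by increasing size, and call the labeling $\tau$.
4. For $i\in V_s$ with $n_s\le n/2$, let $\tau'_i$ be an $l$ that maximizes the sum of $\ell_{ij}$ over blue pairs with $j\notin V_s$ and $\tau_j=l$. If $n_s>n/2$, put $\tau'_i=\tau_i$.
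5. Let $\tau^s$ equal $\tau'$ on $V_s$ and $\tau$ elsewhere. For $i\in V_s$, let $S_i(l)$ be the sum of $\ell_{ij}$ over white pairs with $\tau^s_j=l$.
6. On each $V_s$, let $\hat\sigma$ solve (2) with $\theta=\theta_s$.

---

**Computational complexity** All steps take polynomial time. Step 2 is a semidefinite program, and an additive error of $o(n^2)$ in its value does not affect the analysis. In Step 3 one may try all $k$-tuples of rows as centers. Problem (2) is a minimum-cost flow problem in which cluster $l$ accepts $\pi_ln_s$ vertices for free and charges $\theta$ for each further one.

## 4 Analysis on the Fair Stochastic Block Model

We work under the following assumption.

**Assumption A.** We have $N\to\infty$, and for some constant $K$,
$$b<a\le Kb,\qquad d<c\le Kd,\qquad \max\{a,c\}\le1-1/K,\qquad I_{\rm out}\le KI_{\rm in}.$$

This holds if $a>b>c>d>0$ are fixed multiples of a common scale $\rho_n$ with $n\rho_n\to\infty$, and $a$ stays away from $1$. It also allows $a$ and $b$ to be of much larger order than $c$ and $d$. We do not need $b>c$.

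The exponent that replaces the Chernoff information is
$$\boxed{\ \mathcal E_s=\max_{t\in[0,1]}\left\{\Delta_s(t)+\frac{\min\{t,1-t\}}{\max\{t,1-t\}}\,\big(\Delta_s(t)-\ln n_s\big)_+\right\}.\ }\tag{3}$$

**Theorem 1 (Optimal error of every group).** *Let Assumption A hold.*

- ***Upper bound.*** *Algorithm 1 always returns a fair clustering, and for all $s\in[h]$,*
$$\mathbb E[\mathrm{err}_s]\le e^{-(1-o(1))\mathcal E_s}.$$
*This also holds conditionally on any value of $\sigma$.*
- ***Lower bound.*** *Every estimator, fair or not and of any running time, satisfies for all $s\in[h]$*
$$\mathbb E[\mathrm{err}_s]\ge e^{-(1+o(1))\mathcal E_s}.$$

Some remarks on Theorem 1:

1. We have $\mathcal C_s\le\mathcal E_s\le2\mathcal C_s$, and $\mathcal E_s>\mathcal C_s$ if and only if $\ln n_s<\mathcal C_s$. So a group gains when the classical rule would make less than one error in it on average.

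2. If $\pi_1=\pi_2$, the maximum in (3) is attained at $t=\frac12$, and $\mathcal E_s=\max\{\mathcal C_s,\,2\mathcal C_s-\ln n_s\}$.

3. In general, $\mathcal E_s=2\Delta_s(\frac12)-\ln n_s$ as long as $\ln n_s\le\Delta_s(\frac12)-\frac12|\Delta_s'(\frac12)|$. This follows by bounding $\Delta_s$ by its tangent at $\frac12$. Small groups are thus governed by the Bhattacharyya distance $\Delta_s(\frac12)$, and large groups by the Chernoff information. If $\Delta_s'(\frac12)\ne0$, a third regime lies between the two.

4. The lower bound applies to an estimator designed for group $s$ alone. At the level of exponents, exact fairness therefore costs nothing, and no group's accuracy has to be traded against another's.

5. For equal sizes and $a\asymp c$, the bound of Kleindessner et al. on the overall error fraction is $O(\ln n/N)$. Theorem 1 gives $e^{-\Omega(N)}$ within every group, with the optimal constant. On the other hand, their theorem allows $k$ to grow, and their algorithms do not need the parameters.

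We say that an estimator achieves *exact recovery* if it returns the planted partition with probability tending to one.

**Theorem 2 (Sharp threshold for exact recovery).** *Let Assumption A hold and fix $\varepsilon>0$.*

- *If $\sum_sn_se^{-(1-\varepsilon)\mathcal E_s}\le1$ for all large $n$, Algorithm 1 achieves exact recovery.*
- *If $\sum_sn_se^{-(1+\varepsilon)\mathcal E_s}\ge1$ for all large $n$, every estimator returns the planted partition with probability $o(1)$.*

*In particular, suppose that all groups have size $n/h$, and let*
$$\Gamma=\max_{t\in[0,1]}\big\{\Delta_1(t)+\min\{t,1-t\}\ln h\big\}.\tag{4}$$
*Exact recovery is achieved if $\liminf\Gamma/\ln n>1$ and is impossible if $\limsup\Gamma/\ln n<1$.*

Without the term $\min\{t,1-t\}\ln h$, this is the criterion of Abbe and Sandon (2015). For equal clusters the term is $\frac12\ln h$. The threshold therefore does not move for $h=n^{o(1)}$ equal groups, and it is halved for groups of bounded size.

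We next ask how exact the fairness of the ground truth has to be. In the *perturbed model*, we draw a uniformly random fair labeling. Each vertex then, independently with probability $p$, replaces its label by a fresh sample from $\pi$. The result is the ground truth $\sigma$ from which the graph is generated. Put
$$\theta_s=\Big(\ln\frac1{n_sp}\Big)_+,\qquad \mathcal R_s=\min\Big\{\max_{t\in[0,1]}\big[\Delta_s(t)+t\theta_s\big],\ \max_{t\in[0,1]}\big[\Delta_s(t)+(1-t)\theta_s\big]\Big\}.\tag{5}$$

**Theorem 3 (Nearly fair ground truth).** *Let Assumption A hold and let $0<p=o(1)$. In the perturbed model, Algorithm 1 with the penalties (5) satisfies*
$$\mathbb E[\mathrm{err}_s]\le e^{-(1-o(1))\min\{\mathcal E_s,\mathcal R_s\}}\qquad\text{for all }s.$$
*Every estimator satisfies $\mathbb E[\mathrm{err}_s]\ge e^{-(1+o(1))\min\{\mathcal E_s,\mathcal R_s\}}$ for all $s$.*

As $p$ grows, the optimal exponent falls continuously from $\mathcal E_s$. It equals $\mathcal C_s$ once $p\ge1/n_s$. The gain in Theorem 1 thus comes from knowing the counts exactly.

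The proofs are in Appendix A. There are two main tasks. The first is to show that the scores behave almost like the true log-likelihoods, inside every group and outside an event of probability much smaller than $e^{-\mathcal E_s}$. The second is to count paired vertices. A union bound over pairs is wasteful when one misleading vertex has many possible partners, and we correct for this with the method of Gallager (1965). A tangent to $\Delta_s$ then identifies the pairs that give the matching lower bound.

## 5 Related Work

**Stochastic block model** The threshold for exact recovery is due to Abbe et al. (2016) and Mossel et al. (2016) for two equal clusters, and to Abbe and Sandon (2015) in general. Optimal error exponents were obtained by Zhang and Zhou (2016), Yun and Proutiere (2016), Gao et al. (2017) and Zhou and Li (2020); see Zhou (2026) for a recent spectral method. These results are governed by the Chernoff information. From this literature we take the scheme of a rough clustering followed by a likelihood step, and the use of small test sets in lower bounds. Our rough clustering follows Guédon and Vershynin (2016). Wang et al. (2021) enforce the overall cluster sizes by an assignment step and reach the classical threshold.

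Side information is known to move the threshold when it consists of a separate noisy observation for each vertex (Saad and Nosratinia, 2018; Asadi et al., 2026). In our setting, the group of a vertex is independent of its cluster, and all the extra information lies in the counts. Ver Steeg et al. (2011) study pairwise constraints at bounded degree by the cavity method.

Decoding a word of known composition goes back to Slepian (1965). Exponents of Bhattacharyya type are familiar from planted problems in which errors form cycles (Bagaria et al., 2020). The case $n_s=k$ of our model is a form of permutation synchronization, whose optimal rate under Gaussian noise was found by Gao and Zhang (2022). We have not seen the exponent (3) or the threshold (4) in earlier work.

**Fairness** Fair SC has been made scalable (Wang et al., 2023) and combined with a fair rounding step (Li et al., 2023). Gupta and Dukkipati (2022) extend it to constraints for individuals and prove weak consistency. Computing an unconstrained clustering and then reassigning the points fairly is a standard approach in metric spaces (Bera et al., 2019).

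Closest to our question are Bello and Honorio (2020). They observed that a parity constraint which is true of the planted labels can help exact inference. They work in a model of binary structured prediction and improve a sufficient condition for a semidefinite program to succeed. Our results concern the SBM, resolve the error by group, and come with matching lower bounds.

## 6 Examples

We have not run experiments. Instead, we evaluate the formulas in three settings.

**A small minority** Take two equal clusters and $(a,b,c,d)=(12,5,4,1)\cdot\ln n/n$. Let there be one group of size about $n^{0.1}$ and one group containing everybody else. Up to factors $1+o(1)$, the majority has $\mathcal C_s=\frac12(\sqrt{12}-\sqrt5)^2\ln n\approx0.754\ln n$, and the minority has $\mathcal C_s=\frac12\ln n$. The expected error rates are approximately as follows.

| | majority | minority |
|---|---|---|
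| classical rule | $n^{-0.754}$ | $n^{-0.5}$ |
| Algorithm 1 (optimal) | $n^{-0.754}$ | $n^{-0.9}$ |

The classical rule is less accurate on the minority. The constraint reverses this at no cost to the majority.

**Many groups** Take $k$ equal clusters, $(a,b,c,d)=(a_0,b_0,c_0,d_0)\cdot\ln n/n$ and $\max_sn_s=o(n)$. All groups then have $\mathcal C_s=(1+o(1))\mathcal C$ with $\mathcal C=\frac1k(\sqrt{c_0}-\sqrt{d_0})^2\ln n$. Up to a factor $n^{o(1)}$, the expected number of errors is $\sum_s\min\{x_s,x_s^2\}$ with $x_s=n_se^{-\mathcal C}$. This lies between $\min\{X,\sqrt X\}$ and $X$, where $X=\sum_sx_s^2$. Hence the threshold for exact recovery is
$$\mathcal C=\ln n-\tfrac12H_2,\qquad H_2=-\ln\sum_s(n_s/n)^2 .$$
Fairness is worth half the collision entropy of the sensitive attribute. For $h=n^x$ equal groups, the threshold is $(\sqrt{c_0}-\sqrt{d_0})^2=k(1-x/2)$.

**Unequal clusters** Take $\pi=(\frac14,\frac34)$ and $(a,b,c,d)=(30,10,9,1)\cdot\lambda/n$ with $1\ll\lambda\ll n$. For $n_s=o(n)$, we have
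$$\Delta_s(t)/\lambda\to3+4t-\tfrac149^{1-t}-\tfrac349^t .$$
The optimal exponent is $4\lambda-\ln n_s$ up to $\ln n_s\approx1.65\lambda$. It equals $\mathcal C_s\approx2.02\lambda$ from $\ln n_s\approx2.02\lambda$ on. In between, it is strictly larger than both expressions.

## 7 Discussion

We have determined how accurately each demographic group can be clustered in the fair SBM. When the ground truth is exactly fair, enforcing fairness leaves the exponents of large groups unchanged and improves those of small groups.

Several questions remain. We have not analyzed the spectral algorithms of Kleindessner et al. themselves, and it would be useful to know when their embedding, followed by a fair assignment, attains (3). Our results also do not cover growing $k$, unknown parameters or bounded $N$. In the last case, a group may be split correctly and yet have its parts attached to the wrong clusters, so the formula would have to account for a further kind of error.

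# Appendix

## A Proofs of Theorems 1–3

The proof has five parts. Part 1 collects two tools, and Part 2 analyzes the scores. Parts 3 and 4 prove the upper and lower bounds of Theorems 1 and 3. Part 5 proves Theorem 2. We treat Theorem 1 as the case $p=0$, $\theta_s=\mathcal R_s=\infty$ of Theorem 3.

**Notation** Let $I_{ij}=(\alpha_{ij}-\beta_{ij})^2/\alpha_{ij}\le1$, and put
$$J_s=n_sI_{\rm in}+N,\qquad m_s=n_s+N.$$
Then $N\le J_s\le m_s\le2n$. We write $e^{-\omega(m)}$ for a quantity that is at most $e^{-Mm}$ for every fixed $M$ once $n$ is large, uniformly over groups and vertices. Small constants $\varepsilon$ and $\gamma$ are fixed before $n\to\infty$, and the constants in $O(\cdot)$ do not depend on them. Since $J_s\to\infty$, any fixed factor can be absorbed into $e^{O(\varepsilon J_s)}$ or $e^{O(\gamma J_s)}$.

### Part 1: Two tools

Fix a pair of vertices and drop its indices. Directly from the definitions,
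$$\mathbb E\,e^{-t\ell}=e^{-g(t)}\ \text{ if }\mathbb EW=\alpha,\qquad \mathbb E\,e^{t\ell}=e^{-g(1-t)}\ \text{ if }\mathbb EW=\beta.\tag{6}$$

**Lemma 2.** *Uniformly on $[-1,2]$, we have $-g''\asymp I$ and $|g|,|g'|=O(I)$. Moreover, $g(\frac12)\asymp I$. Consequently $-\Delta_s''\asymp J_s$ on $[-1,2]$, and $\Delta_s(\frac12)\asymp\mathcal C_s\asymp\mathcal E_s\asymp J_s$.*

*Proof.* Let $w=\ln\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$. By Assumption A, $w\asymp(\alpha-\beta)/\alpha$, so $w$ is bounded. We have $-g''(t)=w^2r(1-r)$, where $\frac r{1-r}=\frac\alpha{1-\alpha}e^{-tw}$. Hence $r(1-r)\asymp\alpha$ and $-g''\asymp I$. The other claims about $g$ follow from $g(0)=g(1)=0$. Finally, $n_sI_{\rm in}+(n-n_s)I_{\rm out}\asymp J_s$ because $I_{\rm out}\le KI_{\rm in}$. ∎

In particular, under either law of the edge, $\ell$ has mean and variance $O(I)$, and $|\ln\mathbb Ee^{t\ell}|=O(I)$ for $|t|\le1$.

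Call a family of events *read-twice* if they are functions of independent random variables, each of which affects at most two of the events. Finner's inequality (Finner, 1992) gives $\Pr(\bigcap_rF_r)\le\prod_r\Pr(F_r)^{1/2}$ for such a family.

**Lemma 3.** *Consider a read-twice family of at most $m$ events $F_r$ with weights $w_r>0$, such that $\Pr(F_r)=e^{-\omega(w_r)}$ uniformly in $r$. For fixed $\varepsilon>0$, the total weight of the events that occur exceeds $\varepsilon m$ with probability $e^{-\omega(m)}$.*

*Proof.* Apply Finner's inequality to each of the at most $2^m$ subfamilies of weight greater than $\varepsilon m$, and take a union bound. ∎

With unit weights, the lemma applies to events whose probabilities are uniformly $o(1)$.

### Part 2: The scores

Let $\mathcal F$ be generated by the labelings before and after the perturbation, the colors, and the values $W_{ij}$ on red and blue pairs. We rename clusters of equal proportion so that $\tau$ agrees with $\sigma$ as well as possible. Such a renaming does not affect (2).

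**Lemma 4.** *Fix a sufficiently small $\varepsilon>0$. There are an event $\mathcal G$ and a set of good groups, both determined by $\mathcal F$, with the following properties.*

*(a) The probability that $\mathcal G$ fails or that $V_s$ is not good is $e^{-\omega(m_s)}$.*

*(b) On $\mathcal G$, let $V_s$ be good, $i\in V_s$, $l=\sigma_i\ne l'$ and $t\in[0,1]$. Then*
$$\mathbb E\big[e^{t(S_i(l')-S_i(l))}\mid\mathcal F\big]\le\exp\big(-\pi_lG_s(t)-\pi_{l'}G_s(1-t)+O(\varepsilon J_s)\big).\tag{7}$$
*This remains true if we also condition on all edges at one other vertex.*

*(c) With probability $1-e^{-\omega(n)}$, the perturbation changes at most $\varepsilon n$ labels, and at most $3\varepsilon n$ vertices have $Z_i\ge0$.*

*Proof.* Let $\mathcal G$ be the event that

- the perturbation changes at most $\varepsilon n$ labels,
- every vertex lies in at most $\varepsilon n$ red pairs and at most $\varepsilon n$ blue pairs, and
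- $\tau$ differs from $\sigma$ on at most $\varepsilon n$ vertices.

Since $p,\delta=o(1)$, Lemma 3 shows that the first two conditions fail with probability $e^{-\omega(n)}$.

*The rough clustering.* Fix a $\sigma$ satisfying the first condition, and let $X^*_{ij}=\mathbb 1[\sigma_i=\sigma_j]$. Then $\mathbb EY=X^*$. The entries of $Y$ above the diagonal are independent, and both $|Y_{ij}|$ and $\mathbb EY_{ij}^2$ are at most $2/(\delta I_{ij})=O(n/\sqrt N)$. For fixed $\eta\in(0,1)$, Bernstein's inequality and a union bound give
$$\Pr\Big(\max_{x,y\in\{\pm1\}^n}x^T(Y-X^*)y>\eta n^2\Big)\le4^ne^{-\Omega(\eta^2n\sqrt N)}=e^{-\omega(n)}.$$
By Grothendieck's inequality, $|\langle Y-X^*,X\rangle|$ is at most twice this maximum for every positive semi-definite $X$ with unit diagonal. The entries of $\hat X$ lie in $[0,1]$, and $X^*$ is feasible. Outside the exceptional event, we therefore have
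$$\tfrac12\sum_{i,j}|\hat X_{ij}-X^*_{ij}|=\sum_{i,j}(X^*_{ij}-\tfrac12)(X^*_{ij}-\hat X_{ij})\le\langle Y-X^*,\hat X-X^*\rangle\le4\eta n^2 .$$
Hence $\|\hat X-X^*\|_F^2\le8\eta n^2$.

Since $X^*$ has only $k$ distinct rows, the matrix $\bar X$ of assigned $k$-means centers satisfies $\|\bar X-X^*\|_F^2=O(\eta n^2)$. Distinct rows of $X^*$ are at distance at least $\sqrt{\pi_1n}$. All but $O(\eta n)$ vertices have their center at less than half this distance from their row of $X^*$. For small $\eta$, every true cluster contains such a vertex. As there are only $k$ centers, all these vertices are clustered correctly. We choose $\eta$ so that at most $\varepsilon n$ vertices remain.

The estimated cluster sizes are then within $2\varepsilon n$ of the numbers $\pi_ln$. For small $\varepsilon$, numbering the clusters by size is thus correct up to clusters of equal proportion. This shows $\Pr(\mathcal G^c)=e^{-\omega(n)}$.

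*Good groups.* Call $V_s$ good if

- (i) the perturbation changes at most $\varepsilon m_s$ of its labels, and each of its vertices lies in at most $\varepsilon m_s$ non-white pairs inside $V_s$; and
- (ii) $\tau'$ differs from $\sigma$ on at most $2\varepsilon m_s$ vertices of $V_s$.

By Lemma 3, (i) fails with probability $e^{-\omega(m_s)}$, independently for different groups. If $n_s>n/2$, then (ii) follows from $\mathcal G$.

Let $n_s\le n/2$. Condition on the two labelings, on which pairs are red, and on the red edges. Assume that the conditions of $\mathcal G$ concerning these hold. Each other pair is now blue with probability $\delta/(1-\delta)$, independently.

For $i\in V_s$ and $l'\ne l=\sigma_i$, we bound $\Pr(\tau'_i=l')$ by the exponential moment at $\frac12$ of the difference of the two sums in Step 4. This moment is a product over $j\notin V_s$. At least $(\pi_1-3\varepsilon)n$ of these vertices have $\tau_j=\sigma_j\in\{l,l'\}$ and form a non-red pair with $i$. By (6) and Lemma 2, each contributes a factor $e^{-\Omega(\delta I_{\rm out})}$. Each of the at most $\varepsilon n$ mislabeled vertices contributes at most $e^{O(\delta I_{\rm out})}$. All other factors equal one. Hence $\Pr(\tau'_i\ne\sigma_i)\le ke^{-\Omega(\delta N)}=o(1)$.

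These events are independent over $i\in V_s$. By Lemma 3, (ii) fails with probability $e^{-\omega(m_s)}$, which proves (a).

*Proof of (b).* Given $\mathcal F$, the white edges are independent and have their original laws. The left side of (7) is therefore a product over $j$. Compare it with the ideal product over all $j\in V$. This has a factor $e^{-g(t)}$ for every vertex with unperturbed label $l$, and a factor $e^{-g(1-t)}$ for every vertex with unperturbed label $l'$. Here $g=g_{ab}$ inside $V_s$ and $g=g_{cd}$ outside. The ideal product equals $\exp(-\pi_lG_s(t)-\pi_{l'}G_s(1-t))$.

By (6), the factors for $j$ agree unless $j=i$, the pair is not white, $j$ was perturbed, or $\tau^s_j\ne\sigma_j$. There are $O(\varepsilon m_s)$ such vertices in $V_s$ and $O(\varepsilon n)$ outside. By Lemma 2, they change the logarithm of the product by
$$O(\varepsilon m_sI_{\rm in}+\varepsilon nI_{\rm out})=O(\varepsilon J_s).$$
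Conditioning on the edges at another vertex fixes just one edge at $i$. Since $|\ell_{ij}|\le\ln K$, this costs a constant factor.

*Proof of (c).* We apply Lemma 3 three times with $m=n$. Each of the following statements fails with probability $e^{-\omega(n)}$.

First, the groups violating (i) contain at most $\varepsilon n$ vertices. Here we use the weights $n_s$.

Second, the same holds for (ii). Under the conditioning used above, (ii) depends only on the pairs that meet $V_s$, and a pair meets at most two groups.

Third, at most $\varepsilon n$ vertices of good groups have $Z_i\ge0$. Given $\mathcal F$, these events are read-twice in the white edges. On $\mathcal G$, each has probability $o(1)$, by (7) with $t=\frac12$. ∎

### Part 3: Upper bounds in Theorems 1 and 3

By Lemma 1 and Lemma 4(c), $\hat\sigma$ differs from $\sigma$ on $O(\varepsilon n)$ vertices with probability $1-e^{-\omega(n)}$. For small $\varepsilon$, every vertex with $\hat\sigma_i=\sigma_i$ is then correctly placed. Events of probability $e^{-\omega(m_s)}$ are negligible, because $\mathcal E_s=O(m_s)$. It thus suffices to bound the expected fraction of $i\in V_s$ with $\hat\sigma_i\ne\sigma_i$ when $\mathcal G$ holds and $V_s$ is good. We condition on $\mathcal F$ and assume both.

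The proportions are sorted and $G_s\ge0$ on $[0,1]$. Hence
$$\pi_lG_s(t)+\pi_{l'}G_s(1-t)\ \ge\ \begin{cases}\Delta_s(t),&l<l',\\ \Delta_s(1-t),&l>l'.\end{cases}\tag{8}$$

*Paired vertices.* Let $t$ attain the maximum in (3). Put $u=\max\{t,1-t\}$ and $\varphi(z)=\min\{uz,(1-u)z\}$. Apply (7) at $t$ if $l<l'$ and at $1-t$ if $l>l'$, and sum over $l'$. This gives
$$\mathbb E\,e^{\varphi(Z_i)}\le B:=e^{-\Delta_s(t)+O(\varepsilon J_s)}\qquad\text{for all } i\in V_s,$$
also conditionally on the edges at another vertex.

Now condition on the edges at $i$ and suppose that $Z_i\ge0$. By Markov's inequality, each $j\ne i$ has $Z_j\ge-Z_i$ with probability at most $Be^{uZ_i}$. So for every $\rho\in[0,1]$, the vertex $i$ is paired with conditional probability at most
$$\min\{1,n_sBe^{uZ_i}\}\le\big(n_sBe^{uZ_i}\big)^\rho .$$
If $\rho\le(1-u)/u$ and $Z_i\ge0$, then $\rho uZ_i\le\varphi(Z_i)$. Therefore $\Pr(i\text{ is paired})\le B(n_sB)^\rho$. Taking the better of $\rho=0$ and $\rho=(1-u)/u$, we obtain
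$$\Pr(i\text{ is paired})\le e^{-\mathcal E_s+O(\varepsilon J_s)}.\tag{9}$$
Since $J_s\asymp\mathcal E_s$ and $\varepsilon$ is arbitrary, Lemma 1(a) gives the upper bound of Theorem 1. For $p=0$, no step used the randomness of $\sigma$.

*Finite penalties.* Let $p>0$. Markov's inequality with (7) and (8), optimized over $t$ separately for each $l'$, gives
$$\Pr(Z_i\ge\theta_s)\le e^{-\mathcal R_s+O(\varepsilon J_s)},\qquad \Pr(Z_i\ge-\theta_s)\le e^{\theta_s-\mathcal R_s+O(\varepsilon J_s)}.$$
If $\sigma$ is fair on $V_s$, we use Lemma 1(a), the first of these bounds and (9). Otherwise we use Lemma 1(b) and the second bound. The latter case has probability at most $\min\{1,n_sp\}=e^{-\theta_s}$, which cancels the factor $e^{\theta_s}$. As $\min\{\mathcal E_s,\mathcal R_s\}\ge\mathcal C_s\asymp J_s$, this proves the upper bound of Theorem 3.

### Part 4: Lower bounds in Theorems 1 and 3

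Fix $s$, and write $\Delta=\Delta_s$ and $L=\ln n_s$. The tangent to $\Delta$ at $t$ takes the values
$$D_1(t)=\Delta(t)-t\Delta'(t)\qquad\text{and}\qquad D_2(t)=\Delta(t)+(1-t)\Delta'(t)$$
at $0$ and at $1$, respectively.

**Lemma 5.** *There is $t_s\in(0,1)$ at which $\max\{D_1,\,D_2,\,D_1+D_2-L\}\le\mathcal E_s$.*

*Proof.* If $\mathcal C_s\le L$, take the maximizer of $\Delta$. There $D_1=D_2=\mathcal C_s=\mathcal E_s$.

Otherwise $\kappa=\mathcal E_s-L>0$. The expression maximized in (3) equals $\max\{\Delta(t),\,L+(\Delta(t)-L)/\max\{t,1-t\}\}$. Hence
$$\Delta(t)\le f(t):=L+\kappa\max\{t,1-t\}\qquad\text{on }[0,1],$$
with equality at a maximizer $t_s$ of (3). This point is interior because $\Delta(t_s)>0$. The convex function $f-\Delta$ is minimal at $t_s$, so $\Delta'(t_s)$ is a subgradient of $f$ there. The tangent to $\Delta$ at $t_s$ thus lies below $f$. Evaluating it at $0$, $1$ and $\frac12$ gives $D_1,D_2\le L+\kappa$ and $D_1+D_2\le2L+\kappa$. ∎

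Call a labeling *typical* if all $|V_s\cap C_l|/n_s$ and all $|C_l|/n$ are within $\sqrt p$ of $\pi_l$. By Markov's inequality, $\sigma$ is typical with probability $1-o(1)$. We will use the following observation.

$(*)$ Suppose that a typical labeling and a second labeling differ at $i$ and in at most one other vertex. Then no output places $i$ correctly for both.

Indeed, the two true clusters of $i$ differ in at least $(2\pi_1-o(1))n$ vertices.

*Ambiguous vertices.* Fix a small $\gamma>0$, a typical labeling, and a set $T$ with $|T|=O(\gamma n)$ and $|T\cap V_s|=O(\gamma n_s+1)$. For $i\in T\cap V_s$ and $l\in\{1,2\}$, let $P_l$ be the law of the edges between $i$ and $V\setminus T$ when $i$ has label $l$. The log-likelihood ratio $\ln(P_2/P_1)$ is
$$U_i=\sum_{j\in C_2\setminus T}\ell_{ij}-\sum_{j\in C_1\setminus T}\ell_{ij}.$$

**Lemma 6.** *For every $t\in[-1,2]$ there are a law $Q_t$ and a set $A(t)$ of outcomes with $Q_t(A(t))\ge\frac12$, such that pointwise on $A(t)$*
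$$U_i=-\Delta'(t)+O(\gamma J_s),\qquad P_l=Q_t\cdot e^{-D_l(t)+O(\gamma J_s)}\quad(l=1,2).$$
*Both $Q_t$ and $A(t)$ depend only on $T$ and the labels outside $T$.*

*Proof.* Let $\tilde\Delta(t)=-\ln\mathbb E_{P_1}e^{tU_i}$. By (6), $\tilde\Delta$ and $\Delta$ differ in $O(\gamma n_s+1)$ terms from inside $V_s$ and $O(\gamma n)$ terms from outside. By Lemma 2, they and their first derivatives differ by $O(\gamma J_s)$.

Put $Q_t=e^{tU_i+\tilde\Delta(t)}P_1$. Under $Q_t$, the variable $U_i$ has mean $-\tilde\Delta'(t)$ and variance $-\tilde\Delta''(t)=O(J_s)$. Let $A(t)=\{|U_i+\tilde\Delta'(t)|\le\gamma J_s\}$. Chebyshev's inequality gives $Q_t(A(t))\ge\frac12$. The remaining claims follow from $P_1=e^{-tU_i-\tilde\Delta(t)}Q_t$ and $P_2=e^{U_i}P_1$. ∎

Let $i,j\in T\cap V_s$ have labels $1$ and $2$, and let $\sigma^{ij}$ be $\sigma$ with these two labels exchanged. Then
$$\ln\frac{\Pr(W\mid\sigma^{ij})}{\Pr(W\mid\sigma)}=U_i-U_j+R_{ij},\tag{10}$$
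where $R_{ij}$ comes from the pairs joining $i$ or $j$ to the rest of $T$. Given $\sigma$ and $T$, it is independent of all edges leaving $T$. By Lemma 2, its mean is $O(\gamma J_s)$ and its variance is $O(J_s)$. Hence
$$R_{ij}\ge-O(\gamma J_s)\quad\text{with probability }1-o(1).\tag{11}$$

*The bound $\mathcal E_s$.* We may assume that the estimator is deterministic. Condition on the sizes of all intersections of groups with clusters, and assume that they are typical. Then $\sigma$ is uniform among the labelings with these sizes.

Let $T$ consist of $\lceil\gamma n_s\rceil$ uniformly random vertices from each of $V_s\cap C_1$ and $V_s\cap C_2$. Condition on $T$ and on the labels outside $T$. The labels on $T$ are now a uniformly random split into two halves.

Let $\mathcal A$ be the set of $i\in T$ whose edges to $V\setminus T$ lie in $A(t_s)$. Put $\chi_{ij}=1/|\mathcal A|$ if $i,j\in\mathcal A$, and $\chi_{ij}=0$ otherwise. These weights are functions of $W$, and $\sum_j\chi_{ij}\le1$. Therefore
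$$n_s\,\mathrm{err}_s\ge\sum_{i,j\in T:\ \sigma_i\ne\sigma_j}\chi_{ij}\,\mathbb 1[i\text{ is not correctly placed}].$$
Take expectations, and match each term $(\sigma,i,j)$ that has $\sigma_i=1$ with the term $(\sigma^{ij},i,j)$. The two labelings are equally likely. By $(*)$, for every $W$ at least one of the two indicators equals one. Thus
$$n_s\mathbb E[\mathrm{err}_s]\ \ge\ \mathbb E\sum_{\sigma_i=1,\ \sigma_j=2}\chi_{ij}\min\Big\{1,\frac{\Pr(W\mid\sigma^{ij})}{\Pr(W\mid\sigma)}\Big\}\ \ge\ e^{-O(\gamma J_s)}\,\mathbb E\sum_{\sigma_i=1,\ \sigma_j=2}\chi_{ij}.$$
The last step uses (10), (11) and the fact that $U_i-U_j=O(\gamma J_s)$ for $i,j\in\mathcal A$.

Given $\sigma$, the vertices of $T$ belong to $\mathcal A$ independently. By Lemma 6, the expected number of members of $\mathcal A$ with label $l$ is $\mu_l=n_se^{-D_l(t_s)+O(\gamma J_s)}$. Given $i,j\in\mathcal A$, the mean of $|\mathcal A|$ is at most $2+\mu_1+\mu_2$. Jensen's inequality and Lemma 5 yield
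$$\mathbb E\sum_{\sigma_i=1,\ \sigma_j=2}\chi_{ij}\ \ge\ \frac{\mu_1\mu_2}{2+\mu_1+\mu_2}\ \ge\ \frac14\min\{\mu_1,\mu_2,\mu_1\mu_2\}\ \ge\ n_se^{-\mathcal E_s-O(\gamma J_s)}.$$
Since $\gamma$ is arbitrary, $\mathbb E[\mathrm{err}_s]\ge e^{-(1+o(1))\mathcal E_s}$ for all $p=o(1)$. This completes the proof of Theorem 1.

*The bound $\mathcal R_s$.* Let $p>0$ and $p_1=\min\{p,1/n_s\}$, so that $n_sp_1=e^{-\theta_s}$. Perturb $V_s$ in two independent rounds, with probabilities $p_1$ and $p_2$ satisfying $(1-p_1)(1-p_2)=1-p$. This does not change the model.

Fix $i\in V_s$, and let $F$ be the number of fair labelings of $V_s$. Consider one of the $\pi_1F$ fair labelings $\zeta$ with $\zeta_i=1$, and let $\zeta'$ arise from it by moving $i$ to cluster $2$. After the first round, $\zeta$ has probability at least $(1-p_1)^{n_s}/F\ge1/(4F)$. In $\zeta'$, any vertex with label $2$ may be the one that was resampled. So $\zeta'$ has probability at least
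$$\frac{\pi_2n_s\cdot p_1\pi_2}{4F}=\frac{\pi_2^2\,e^{-\theta_s}}{4F}.$$

Apply the same second round to $\zeta$ and $\zeta'$, and use the same labels outside $V_s$. With probability $1-o(1)$, the vertex $i$ is not resampled and the labeling obtained from $\zeta$ is typical. The two final labelings then differ exactly at $i$. Lemma 6 with $T=\{i\}$ shows that for every $t\in[0,1]$,
$$\sum\min\{P_1,e^{-\theta_s}P_2\}\ge e^{-\max\{D_1(t),\,D_2(t)+\theta_s\}-O(\gamma J_s)},$$
where the sum runs over the outcomes of the edges at $i$. We sum over the disjoint pairs $(\zeta,\zeta')$ and use $(*)$. It follows that $i$ is misplaced with probability at least a constant times the right side.

Choose $t$ to maximize $\Delta(t)+t\theta_s$ on $[0,1]$. By first-order optimality, the tangent to this function at $t$ does not exceed the maximum anywhere on $[0,1]$. Its values at the endpoints are $D_1(t)$ and $D_2(t)+\theta_s$. This gives the lower bound with the first maximum in (5). Moving $i$ from cluster $2$ to cluster $1$ gives it with the second. This completes the proof of Theorem 3.

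### Part 5: Proof of Theorem 2

Under the first condition, Theorem 1 bounds the expected number of misplaced vertices by
$$\sum_sn_se^{-(1-\varepsilon/2)\mathcal E_s}\le e^{-\frac\varepsilon2\min_s\mathcal E_s}=o(1).$$
This proves the first claim.

Now assume the second condition, and put $y_s=n_se^{-(1+\varepsilon/2)\mathcal E_s}$. Then $\sum_sy_s\to\infty$. Fix $\sigma$ and a small $\gamma>0$. Select the $\min\{h,\lceil\gamma n\rceil\}$ groups with the largest $y_s$. Since $h\le n$, they carry at least a fraction $\gamma$ of the sum. From each selected group, put $\lceil\gamma n_s\rceil$ vertices of $C_1$ and as many of $C_2$ into $T$. Then $|T|\le4\gamma n+2$, so Lemma 6 applies to every selected group.

Call a vertex of $T\cap V_s$ *marked* if it has label $1$ and its edges to $V\setminus T$ lie in $A(t_s+\sqrt\gamma)$, or if it has label $2$ and they lie in $A(t_s-\sqrt\gamma)$. The vertices of $T$ are marked independently. Let $\mu_1$ and $\mu_2$ be the expected numbers of marked vertices of the two labels in $V_s$. Shifting $t_s$ by $\sqrt\gamma$ changes $D_1$ and $D_2$ by $O(\sqrt\gamma J_s)$. For small $\gamma$, Lemmas 5 and 6 therefore give
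$$\min\{\mu_1,\mu_2,\mu_1\mu_2\}\ge y_s .$$

The group contains marked vertices of both labels with probability at least $(1-e^{-\mu_1})(1-e^{-\mu_2})$. This is at least $y_s/8$ if $y_s\le2$, and at least $1-2e^{-y_s}$ otherwise. In both cases it is at least $1-e^{-y_s/8}$. By independence, some selected group contains marked vertices of both labels with probability $1-o(1)$.

Take the first such pair $i\in C_1$, $j\in C_2$ in a fixed order. This choice depends only on the edges leaving $T$, so (11) applies to it. Since $-\Delta_s''\asymp J_s$, with probability $1-o(1)$ we have
$$U_i-U_j+R_{ij}\ge\Omega(\sqrt\gamma J_s)-O(\gamma J_s)>0$$
for small $\gamma$. By (10), the fair labeling $\sigma^{ij}$ is then strictly more likely than $\sigma$. The prior on fair partitions is uniform, so maximum likelihood has the largest success probability among all estimators. We have shown that this probability is $o(1)$.

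Finally, let all groups have size $n/h$. Put $L=\ln(n/h)$ and $u=\max\{t,1-t\}$, and let $\Gamma(t)$ be the expression maximized in (4). The expression maximized in (3) is the larger of $\Delta_1(t)$ and
$$L+\frac{\Delta_1(t)-L}{u}=\ln n+\frac{\Gamma(t)-\ln n}{u}.$$
We have $\Delta_1(t)\le\Gamma(t)$ and $u\le1$. Hence $\Gamma\ge(1+\varepsilon)\ln n$ implies $\mathcal E_1\ge(1+\varepsilon)\ln n$, and $\Gamma\le(1-\varepsilon)\ln n$ implies $\mathcal E_1\le(1-\varepsilon)\ln n$. The last claim of the theorem now follows from the first two. ∎
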